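# Which estimator should the b-value use? Soft thresholding against all competitors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The b-value of Lin, Bickel and Ding (2026) is read off a sensitivity curve. This curve gives the half-length of a confidence interval, centered at a prespecified combination of an unbiased and a biased estimator, as a function of the assumed bound on the bias. Those authors compare three combinations and recommend soft thresholding. We ask whether any other estimator has a better curve. When the biased estimator is much more precise than the unbiased one, the answer is essentially no. Take any estimator whose interval at zero bias is of smaller order than the unbiased interval. Then a single soft threshold gives intervals that are asymptotically at most $\kappa$ times as long, at all bias bounds simultaneously. We find the best constant $\kappa$, which is about $1+3.5\times10^{-8}$ at the 95% level. We also prove a finite-sample trade-off between worst-case length and accuracy at zero bias. Soft thresholding attains it in the limit, and we determine its second-order deficit. Finally, we compare with an oracle that chooses its estimator knowing the bias bound. At the 95% level, the smallest worst-case ratio of lengths is asymptotically $2.0004$, and soft thresholding achieves this value with pretest level $0.0499$.

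## 1 Introduction

Applied researchers often hold two estimates of one parameter, a credible one with a large standard error and a precise one of doubtful validity. The gap in precision can be very large.

**Example 1.1.** A randomized trial with a few hundred patients is supplemented by a registry with millions of records. The registry estimate has almost no sampling error, but it may be confounded.

**Example 1.2.** In the schooling data of Angrist and Krueger (1991), least squares is far more precise than instrumental variables, but it is biased if schooling is endogenous.

For such problems, Lin et al. (2026) propose to fix one combined estimator and to report an interval around it for every bound $b$ on the bias. Their b-value is the smallest $b$ at which the interval reaches the null value. They work out the intervals for the precision-weighted, pretest and soft-thresholding estimators, and they favor the last. Their framework allows any estimator, which leads to our question:

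> *Can some other estimator improve on the intervals of soft thresholding?*

Each estimator produces a whole curve of interval lengths, so one might expect an infinite-dimensional family of incomparable good curves. We show that, in the regime of the two examples, the one-parameter soft-thresholding family is enough, up to a constant factor that we determine (Theorems 3.3 and 3.4). The competitors may be nonlinear, non-equivariant or randomized. A second question then remains:

> *Which threshold should be used, and what is lost by keeping one estimator for all bias bounds?*

Theorem 4.1 answers this question.

The compromise between performance at a point and performance in the worst case goes back to Hodges and Lehmann (1952), Efron and Morris (1971) and Bickel (1983, 1984). Armstrong et al. (2025) extend it to all bias bounds under squared error. They compute the estimator with the smallest regret numerically and find that soft thresholding comes close to it. We use interval length instead, and we compare soft thresholding with every estimator at every bound.

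The closest results on intervals are those of Pötscher and Schneider (2010). For a single normal mean, they find the shortest uniformly valid intervals around three thresholding estimators and show that soft thresholding gives the shortest of the three. Pötscher (2009) bounds the order of magnitude of confidence sets around general sparse estimators. Theorem 3.1 gives an exact comparison with all estimators.

Optimal and near-optimal intervals for one known bound are studied by Zeytinoglu and Mintz (1984), Donoho (1994) and Armstrong and Kolesár (2018). Cai and Low (2006) show that adaptation under probabilistic error can avoid the logarithmic penalty that arises under squared error. Their results concern rates, whereas ours concern constants. You et al. (2026) find sharp constants for confidence balls that are valid under arbitrary bias, in a regime where the confidence level tends to one.

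**Notation.** Let $Z$ be standard normal, with distribution function $\Phi$ and density $\phi$. Let $\bar\Phi=1-\Phi$ and $c_\alpha=\Phi^{-1}(1-\alpha)$. Write
$$F(x;m)=\mathrm P(|Z+m|\le x),\qquad F(x)=F(x;0),\qquad \bar F=1-F .$$
The function $F(x;m)$ decreases in $|m|$. We write $\operatorname{med}$ for the median of three numbers. The significance level $\zeta\in(0,1/4]$ is fixed throughout, so $c_{\zeta/2}>1$.

## 2 Problem setup and a review of soft thresholding

### 2.1 Problem setup

We use the model of Lin et al. (2026), with the standard error of the unbiased estimator as the unit of measurement.

**Assumption 2.1.** We observe independent $\hat\tau_0\sim N(\tau,1)$ and $\hat\tau_1\sim N(\tau+\Delta,1/\gamma)$. The variance ratio $\gamma>0$ is known, and $(\tau,\Delta)\in\mathbb R^2$ is unknown.

An *estimator* $T$ is any measurable function of $(\hat\tau_0,\hat\tau_1)$ and of independent randomization. It may depend on $\gamma$ and $\zeta$.

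**Definition 2.1.** The sensitivity curve of $T$ is
$$L_T(b)=\inf\Big\{L\ge0:\ \inf_{\tau\in\mathbb R,\ |\Delta|\le b}\mathrm P_{\tau,\Delta}(|T-\tau|\le L)\ge1-\zeta\Big\},\qquad b\in[0,\infty].$$
When $T$ takes the value $t$, its b-value is $b_T^*(t)=\inf\{b:L_T(b)\ge|t|\}$.

The curve is nondecreasing, and the infimum over $L$ is attained whenever it is finite. Thus $T\pm L_T(b)$ is the shortest valid symmetric fixed-length interval centered at $T$.

### 2.2 Soft thresholding: a review

Let $s=(1+\gamma)^{-1/2}$, $v=(1-s^2)^{1/2}$ and $\mu=v^2\Delta$. Define
$$X=\hat\tau_0,\qquad W=s^2\hat\tau_0+v^2\hat\tau_1,\qquad V=W-X .$$
Here $W$ is the precision-weighted estimator. The variables $W\sim N(\tau+\mu,s^2)$ and $V\sim N(\mu,v^2)$ are independent. The soft-thresholding estimator with threshold $\lambda\in[0,\infty]$ is
$$\hat\tau_\lambda=\operatorname{med}(X-\lambda,\ W,\ X+\lambda).$$
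A pretest level $\alpha$ corresponds to $\lambda=vc_{\alpha/2}$. We write $L_\lambda$ for the sensitivity curve of $\hat\tau_\lambda$.

For $m\ge0$, let $\chi(m)$ solve $F(\chi(m);m)=1-\zeta$, and set $\chi(\infty)=\infty$. The definition and implicit differentiation give
$$\chi(0)=c_{\zeta/2},\qquad \chi'(m)=\tanh\{m\chi(m)\}\in[0,1),\qquad c_\zeta<\chi(m)-m\le c_{\zeta/2}.\tag{2.1}$$

**Lemma 2.1.** For every $\gamma$ and $\lambda$:

(a) $L_\lambda(\infty)=\chi(\lambda)$;

(b) $\mathrm P_{\tau,\Delta}(|\hat\tau_\lambda-\tau|>L)\le\bar F(L+\lambda)+\bar F(L/s;\mu/s)$;

(c) $\mathrm P_{\tau,\Delta}(|\hat\tau_\lambda-\tau|\le L)\ge F(\lambda-|\mu|)\,F(L/s;\mu/s)$ if $|\mu|\le\lambda$;

(d) $L_\lambda(b)\le L_\lambda(0)+b$.

Part (a) follows from Theorem 3.3 of Lin et al. (2026), and its version for $\gamma=\infty$ is in Pötscher and Schneider (2010). We include a short proof for completeness.

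## 3 Soft thresholding compared with all estimators

### 3.1 Comparison at zero bias

We first ask how accurate an estimator can be at $\Delta=0$, given the length of its interval under arbitrary bias.

**Theorem 3.1.** Every estimator has $L_T(\infty)\ge c_{\zeta/2}$. If $L_T(\infty)\le\chi(\lambda)$, then for every $\gamma$, every $\tau$ and every $a\ge0$,
$$\mathrm P_{\tau,0}(|T-\tau|\le a)\le F(a+\lambda).\tag{3.1}$$
Consequently, for every nondecreasing loss $\ell\ge0$,
$$\mathrm E_{\tau,0}\,\ell(|\hat\tau_\lambda-\tau|)\le \mathrm E_{\tau,0}\,\ell(|T-\tau|)+\mathrm E_{\tau,0}\,\ell(|W-\tau|).\tag{3.2}$$

By the first statement, some soft threshold has exactly the same worst-case length as $T$. By (3.2), its excess risk over $T$ at zero bias is at most the risk of the efficient estimator $W$.

The theorem and its proof remain valid at $\gamma=\infty$, where the problem becomes that of estimating a normal mean while doing well at zero. There $W=\tau$ at zero bias, and $\hat\tau_\lambda$ attains (3.1) for all $a$ at once. So when the worst-case constraint in the problem of Bickel (1983) is expressed through coverage, soft thresholding is an exact solution for every monotone loss at zero.

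The proof uses a prior with an atom at zero and geometric weights on a lattice. Lattice priors for coverage loss appear in Zeytinoglu and Mintz (1984). Mallows (1978) proposed geometric lattice weights for a related Fisher information problem.

### 3.2 Comparison at small and moderate bias bounds

To move away from zero bias, define the concentration function
$$p_T(M)=\sup_\tau \mathrm P_{\tau,0}(|T-\tau|\le M).$$
The next two lemmas pull in opposite directions. High concentration forces long intervals at large $b$, and low concentration forces long intervals at small $b$.

**Lemma 3.1.** If $p_T(M)\ge F(\lambda)$ for some $M\ge0$ and $\lambda\in[0,\infty]$, then
$$L_T(b)\ge\min(b,\lambda+c_\zeta)-M\quad\text{for all } b.$$
In particular, every estimator has $L_T(b)\ge\min(b,c_\zeta)$.

**Lemma 3.2.** Let $\mu=v^2b$. If $L\ge\max\{L_T(b),\mu\}$, $M\ge L+\mu$ and $M>0$, then
$$1-\zeta\le b+F(L/s;\mu/s)\,\frac{p_T(M)}{F(M/s)} .$$
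In particular, every estimator has $L_T(0)\ge sc_{\zeta/2}$.

By Lemma 3.1, large gains over the unbiased interval are possible only for $b\le c_\zeta$. Beyond that point, no estimator saves more than about 16% of the length at the 95% level. On $[0,c_\zeta]$, soft thresholding competes with every estimator. Let $\delta_\gamma$ be the unique positive root of
$$\bar F(c_{\zeta/2}+\delta)+\bar F(\delta/s)=\zeta .$$

**Theorem 3.2.** We have $\delta_\gamma\sim\sqrt{\log\gamma/\gamma}$ as $\gamma\to\infty$. The following hold for every $\gamma$ and every estimator $T$.

(a) If $L_T(\infty)\le\chi(\lambda)$, then $L_\lambda(b)\le L_T(b)+\delta_\gamma$ for all $b\in[0,c_\zeta]$.

(b) There is a threshold $\lambda'$ such that
$$L_{\lambda'}(b)\le(1+C\delta_\gamma^{1/2})\,L_T(b)\quad\text{for all } b\in[0,c_\zeta]\cup\{\infty\},$$
where $C$ depends only on $\zeta$.

Part (a) is fully explicit. Part (b) remains informative when the intervals have length of order $s$, which is smaller than $\delta_\gamma$.

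### 3.3 Comparison of the entire sensitivity curves

Define
$$b_0=c_\zeta+c_{\zeta/2},\qquad \kappa=\chi(c_{\zeta/2})/b_0 .$$
By (2.1), $\kappa>1$ and
$$\chi(\lambda)\le\kappa(\lambda+c_\zeta)\quad\text{for all }\lambda\ge c_{\zeta/2}.\tag{3.3}$$
Our main result is the following.

**Theorem 3.3.** There is a constant $C$, depending only on $\zeta$, with the following property. For every $\gamma$ and every estimator $T$, there is a threshold $\lambda\in[0,\infty]$ such that
$$L_\lambda(b)\le\big\{\kappa+C\sqrt{L_T(0)}\big\}\,L_T(b)\qquad\text{for all } b\in[0,\infty].$$

An estimator that makes real use of a very precise $\hat\tau_1$ has $L_T(0)\to0$ as $\gamma\to\infty$. Among such estimators, the soft-thresholding family is therefore asymptotically complete up to the factor $\kappa$. At $\zeta=0.05$, we have $\kappa\approx1+3.5\times10^{-8}$. The next theorem shows that this small factor cannot be removed, and that the range $[0,c_\zeta]$ in Theorem 3.2 cannot be lengthened.

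**Theorem 3.4.**

(a) For every $\kappa'<\kappa$, there are estimators $T=T_\gamma$ with $L_T(0)=O(s)$ such that, for all large $\gamma$, no threshold satisfies $L_\lambda(b)\le\kappa'L_T(b)$ at both $b=0$ and $b=2b_0$.

(b) For every $b\in(c_\zeta,2c_\zeta]$, there are estimators $T=T_\gamma$ with $\liminf_{\gamma\to\infty}\inf_\lambda L_\lambda(b)/L_T(b)>1$.

**Remark 3.1 (The b-value).** If $L_\lambda\le DL_T$ for a constant $D$, then $b^*_{\hat\tau_\lambda}(Dt)\ge b_T^*(t)$ for every $t$. So, with $D$ the factor in Theorem 3.3, any b-value that $T$ reports from an estimate $t$ is matched by soft thresholding from the estimate $Dt$. This compares the maps from estimates to b-values. It does not order the two b-values on every dataset, because the two point estimates can differ.

### 3.4 The second-order deficit of soft thresholding

For $k>c_{\zeta/2}$, define $\lambda_k>c_{\zeta/2}$ by
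$$F(\lambda_k)\,F(k)=1-\zeta.\tag{3.4}$$

**Theorem 3.5.** Fix $k>c_{\zeta/2}$. As $\gamma\to\infty$,
$$\inf\{L_T(\infty):L_T(0)\le ks\}=\chi(\lambda_k)-\{\chi'(\lambda_k)+o(1)\}\sqrt{\frac{\log\gamma}{\gamma}} .$$
Restricted to soft-thresholding estimators, the infimum is $\chi(\lambda_k)+O(\gamma^{-1/2})$.

Hence soft thresholding is not exactly optimal at large finite $\gamma$, and Theorem 3.2(b) needs a remainder term. The second-order gain is achieved by inserting a small jump at the pretest boundary.

### 3.5 Generalization to the dependent case

Suppose the two estimators have standard errors $\sigma_0,\sigma_1$ and known correlation $\rho\in(-1,1)$, with $\rho\sigma_1\ne\sigma_0$. Lin et al. (2026, Section 3.5) reduce this model to the independent one by an invertible linear map. Such a map preserves the class of all estimators. Our results therefore apply with the transformed variance ratio, and with $b$ replaced by $b/|1-\rho\sigma_1/\sigma_0|$.

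## 4 Choosing the threshold

An oracle that chooses its estimator after learning $b$ achieves the half-length $L^*(b)=\inf_TL_T(b)$. Following the regret criterion of Armstrong et al. (2025), with length in place of squared error, define
$$R_\gamma(T)=\sup_{b\in[0,\infty]}L_T(b)/L^*(b).$$

**Theorem 4.1.** The equation
$$r=2(\lambda_k+c_\zeta)/b_0,\qquad k=rc_{\zeta/2},$$
has a unique solution $r>1$, and $2<r<3$. For this $r$ and $k$,
$$r\le\liminf_{\gamma\to\infty}\,\inf_TR_\gamma(T)\le\limsup_{\gamma\to\infty}R_\gamma(\hat\tau_{\lambda_k})\le\kappa r .$$

At $\zeta=0.05$, both $r$ and $\kappa r$ round to $2.0004$. Keeping one estimator for all bias bounds thus doubles the length at the least favorable bound. Under squared error, by contrast, the regret is unbounded in $\gamma$ (Bickel, 1983; Armstrong et al., 2025).

The corresponding limiting pretest level is $\bar F(\lambda_k)\approx0.0499$. This is very close to the default $\alpha=0.05$, which Lin et al. (2026) adopt by convention.

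## 5 Generalization to multiple estimators

**Assumption 5.1.** We observe independent $\hat\tau_0\sim N(\tau,1)$ and $\hat\tau_j\sim N(\tau+\Delta_j,1/\gamma_j)$ for $j=1,\dots,K$, with known $\gamma_j$.

Define $L_T(b)$ by requiring coverage whenever $\max_j|\Delta_j|\le b$. Let $\gamma=\sum_j\gamma_j$. Form $\hat\tau_\lambda$ from $\hat\tau_0$ and the pooled estimator $\bar\tau=\sum_{j\ge1}\gamma_j\hat\tau_j/\gamma$.

**Theorem 5.1.** Under Assumption 5.1, Theorems 3.1–3.3 hold for every $K$, with the same constants.

Under a common bias bound, it is therefore enough to pool first and threshold once. The competitors include the componentwise thresholding estimators of Lin et al. (2026, Section 5). We do not treat unequal bounds, for which Chakraborty and Maity (2026) exhibit further obstacles to adaptation.

## 6 Numerical illustration

Let $\zeta=0.05$. Suppose an analyst accepts an interval at $b=0$ that is $k/c_{\zeta/2}$ times as long as the precision-weighted interval. The table gives the threshold (3.4) and the corresponding limiting pretest level. Its last column gives the worst-case length relative to the unbiased interval. By Theorem 3.5, no estimator improves on that column as $\gamma\to\infty$.

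| $k/c_{\zeta/2}$ | $\lambda_k$ | $\alpha=\bar F(\lambda_k)$ | $\chi(\lambda_k)/c_{\zeta/2}$ |
|---|---|---|---|
| 1.05 | 2.55 | 0.011 | 2.14 |
| 1.10 | 2.34 | 0.020 | 2.03 |
| 1.25 | 2.09 | 0.036 | 1.91 |
| 2.00 | 1.96 | 0.0499 | 1.84 |

Lowering $\alpha$ to about $0.01$ recovers almost all of the efficiency at zero bias, at the price of about 16% more length in the worst case. For finite $\gamma$, the gap $\delta_\gamma$ in Theorem 3.2(a) is about $0.23$, $0.083$ and $0.029$ at $\gamma=10^2$, $10^3$ and $10^4$.

## 7 Discussion

When the biased estimator is much more precise, choosing an estimator for the sensitivity curve essentially reduces to choosing a threshold. Other estimators can come close as well. At $\gamma=\infty$ and threshold $1.96$, the formulas of Pötscher and Schneider (2010) give worst-case half-lengths of $3.606$ for hard thresholding and $3.605$ for soft thresholding.

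Our results concern fixed-length intervals for a scalar parameter. We have not optimized the constants $C$, and we do not know whether the square-root remainders in Theorems 3.2(b) and 3.3 have the best order. The multivariate problem remains open.

# Supplementary materials

Appendix A states two auxiliary lemmas. Appendix B proves the theorems. Appendix C proves all the lemmas, without using any of the theorems.

## A Additional results

The first lemma converts Lemma 3.2 into a comparison of lengths.

**Lemma A.1.** There are $M_0,C_0>0$, depending only on $\zeta$, with the following property. Suppose that $\sqrt s\le M\le M_0$, that $p_T(M)\le F(\lambda_0)$ for some $\lambda_0\in[0,\infty]$, and that $\lambda\ge\lambda_0+C_0M$. Then
$$L_\lambda(b)\le(1+C_0M)L_T(b)\quad\text{whenever } L_T(b)\le M/2 .$$

The second lemma concerns the truncated estimator
$$T_{\lambda,H}=\operatorname{med}(W-H,\ \hat\tau_\lambda,\ W+H),$$
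which is modeled on the rules of Zeytinoglu and Mintz (1984).

**Lemma A.2.** Fix $b<\infty$ and let $\gamma\to\infty$.

(a) Uniformly in $\lambda\in[0,\infty]$, we have $L_\lambda(b)\ge\min\{b,\chi(\lambda)\}-o(1)$.

(b) Fix $\lambda,H\ge0$ and $h\ge\max(b-H,\lambda+c_\zeta)$. Suppose that either $H\le h$, or both $H\le2h$ and $h+\lambda\ge c_{\zeta/2}$. Then $L_{T_{\lambda,H}}(b)\le h+o(1)$.

## B Proofs of the main results

### B.1 Proof of Theorem 3.1

By translating the data and the estimator, we may take $\tau=0$. Let $Q_\theta=\mathrm P_{\theta,-\theta}$. Under $Q_\theta$ we have $X\sim N(\theta,1)$, while the law of $\hat\tau_1$ does not depend on $\theta$. Hence conditional probabilities given $X$ do not depend on $\theta$.

Suppose $L_T(\infty)<\infty$. Fix $a\ge0$, a finite $\lambda>0$ and $h>L_T(\infty)$. For $j\ge0$, put
$$\theta_j=a+(2j+1)h,\qquad x_j=a+\lambda+2jh,\qquad w_j=\frac{\phi(a+\lambda)}{\phi(h-\lambda)}\,e^{-2j\lambda h}.$$
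Order the functions $\phi(x)$ and $w_j\phi(x\mp\theta_j)$ by their centers. The ratio of each function to its left neighbor increases in $x$. Moreover,
$$\phi(x_0)=w_0\phi(x_0-\theta_0),\qquad w_j\phi(x_{j+1}-\theta_j)=w_{j+1}\phi(x_{j+1}-\theta_{j+1}).$$
Consecutive functions therefore cross at the successive points $\dots<-x_1<-x_0<x_0<x_1<\cdots$. Their upper envelope is $\phi(x)$ on $[-x_0,x_0]$ and $w_j\phi(x\mp\theta_j)$ on $\pm[x_j,x_{j+1}]$. Its integral is
$$F(a+\lambda)+2F(h;\lambda)\sum_jw_j .$$

The events $\{|T|\le a\}$ and $\{|T\mp\theta_j|<h\}$, $j\ge0$, are disjoint. Their conditional probabilities given $X=x$ thus sum to at most one. Multiply each by the corresponding function, sum, and integrate over $x$. The result is at most the integral of the envelope. Since $Q_{\pm\theta_j}(|T\mp\theta_j|<h)\ge1-\zeta$, we obtain
$$Q_0(|T|\le a)\le F(a+\lambda)+2\{F(h;\lambda)-(1-\zeta)\}\sum_jw_j.\tag{B.1}$$

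If $L_T(\infty)<c_{\zeta/2}$, choose $h<c_{\zeta/2}$ and let $\lambda\downarrow0$. The right side of (B.1) then tends to $-\infty$, which is impossible. This proves the first statement.

If $L_T(\infty)\le\chi(\lambda)$ with $0<\lambda<\infty$, let $h\downarrow\chi(\lambda)$ in (B.1). This gives (3.1). The case $\lambda=0$ follows by taking a limit, and the case $\lambda=\infty$ is trivial.

Finally, Lemma 2.1(b) and (3.1) give
$$Q_0(|\hat\tau_\lambda|>a)\le Q_0(|T|>a)+Q_0(|W|>a)\quad\text{for all } a\ge0.$$
Taking limits gives the same inequality with $\ge a$ in place of $>a$. Integrating over the upper level sets of $\ell$ proves (3.2). ∎

### B.2 Proof of Theorem 3.2

Let $d=s\sqrt{2\log(1/s)}$, so that $d\sim\sqrt{\log\gamma/\gamma}$. For fixed $t>0$,
$$\bar F(td/s)=s^{t^2+o(1)},\qquad \zeta-\bar F(c_{\zeta/2}+td)=s^{1+o(1)}.$$
Comparing these for $t<1$ and for $t>1$ shows that $\delta_\gamma\sim d$.

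(a) Taking $a=L_T(0)$ in (3.1) gives
$$L_T(0)+\lambda\ge c_{\zeta/2}.\tag{B.2}$$
Let $b\le c_\zeta$ and $L=L_T(b)$. Then $L+\lambda\ge c_{\zeta/2}$ by (B.2), and $L\ge b$ by Lemma 3.1. For $|\Delta|\le b$, Lemma 2.1(b) gives
$$\mathrm P_{\tau,\Delta}(|\hat\tau_\lambda-\tau|>L+\delta_\gamma)\le\bar F(c_{\zeta/2}+\delta_\gamma)+\bar F(\delta_\gamma/s)=\zeta .$$

(b) Let $M=\delta_\gamma^{1/2}$. There is $\gamma_0$, depending only on $\zeta$, such that $\sqrt s\le M\le M_0$ for $\gamma\ge\gamma_0$. For such $\gamma$, choose $\lambda$ with $\chi(\lambda)=L_T(\infty)$, and set $\lambda'=\lambda+(1+C_0)M$. By (3.1), $p_T(M)\le F(\lambda+M)$. There are three cases.

- If $L_T(b)\le M/2$, then Lemma A.1 gives $L_{\lambda'}(b)\le(1+C_0M)L_T(b)$.
- If $L_T(b)>M/2$ and $b\le c_\zeta$, then part (a) gives $L_{\lambda'}(b)\le L_T(b)+M^2\le(1+2M)L_T(b)$.
- If $b=\infty$, then $\chi(\lambda')\le L_T(\infty)+(1+C_0)M$ by (2.1), and $L_T(\infty)>1$.

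For $\gamma<\gamma_0$, take $\lambda'=0$. Its curve is the constant $c_{\zeta/2}$, which is at most $(1+\gamma_0)^{1/2}L_T(b)$ by Lemma 3.2. Since $\delta_\gamma\ge\delta_{\gamma_0}$, enlarging $C$ covers this case. ∎

### B.3 Proof of Theorem 3.3

Let $a=L_T(0)$ and $M=\sqrt a$. By Lemma 3.2, $M\ge\sqrt s$. Put $M_1=\min(M_0,1/2,1/C_0)$.

If $M>M_1$, take $\lambda=0$. Its curve is $c_{\zeta/2}\le c_{\zeta/2}M_1^{-3}\sqrt a\,L_T(b)$, which suffices.

Now suppose $M\le M_1$, so that $a\le M/2$. Define $\lambda_0\in[0,\infty]$ and $\lambda$ by
$$F(\lambda_0)=p_T(M),\qquad\lambda=\lambda_0+C_0M .$$
Since $M\ge a$, we have $p_T(M)\ge1-\zeta$ and hence $\lambda_0\ge c_{\zeta/2}$.

*Case 1: $L_T(b)\le M/2$.* Lemma A.1 gives $L_\lambda(b)\le(1+C_0M)L_T(b)$. This case includes $b=0$, so $L_\lambda(0)\le2a$. Lemma 2.1(a) and (d) then give
$$L_\lambda(b)\le\min\{b+2a,\ \chi(\lambda)\}\quad\text{for all } b.\tag{B.3}$$

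*Case 2: $L_T(b)>M/2$ and $b\le c_\zeta$.* Lemma 3.1 gives $b\le L_T(b)$. By (B.3),
$$L_\lambda(b)\le L_T(b)+2M^2\le(1+4M)L_T(b).$$

*Case 3: $b>c_\zeta$.* By (2.1) and (3.3), $\chi(\lambda)\le\kappa(\lambda_0+c_\zeta)+C_0M$. Combining this with (B.3), the bound $2a\le M$ and Lemma 3.1, we get
$$L_\lambda(b)\le\kappa\min(b,\lambda_0+c_\zeta)+(1+C_0)M\le\kappa L_T(b)+(\kappa+1+C_0)M .$$
Lemma 3.1 also gives $L_T(b)\ge c_\zeta$, so the last term is at most $CML_T(b)$. ∎

### B.4 Proof of Theorem 3.4

(a) Choose $\epsilon>0$ with $\kappa'(b_0+\epsilon)<\kappa b_0$. Let $T=T_{\lambda_1,H}$, with $\lambda_1=c_{\zeta/2}+\epsilon$ and $H=b_0+\epsilon$. We have $T=W$ on $\{|V|\le\lambda_1\}$, and $F(\lambda_1)>1-\zeta$. By the independence of $W$ and $V$, it follows that $L_T(0)=O(s)$. Lemma A.2(b) with $h=H$ gives $L_T(2b_0)\le b_0+\epsilon+o(1)$.

Suppose that $L_\lambda(0)\le\kappa'L_T(0)$ along a sequence $\gamma\to\infty$. Applying (B.2) to $\hat\tau_\lambda$ shows that $\lambda\ge c_{\zeta/2}-o(1)$. Since $\chi(c_{\zeta/2})\le2c_{\zeta/2}<2b_0$, Lemma A.2(a) gives
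$$L_\lambda(2b_0)\ge\chi(c_{\zeta/2})-o(1)=\kappa b_0-o(1).$$
This eventually exceeds $\kappa'L_T(2b_0)$.

(b) Take $T=T_{0,c_\zeta}$. Lemma A.2(b) with $h=c_\zeta$ gives $L_T(b)\le c_\zeta+o(1)$. Lemma A.2(a) gives $\inf_\lambda L_\lambda(b)\ge\min(b,c_{\zeta/2})-o(1)$, and $\min(b,c_{\zeta/2})>c_\zeta$. ∎

### B.5 Proof of Theorem 3.5

Let $d=s\sqrt{2\log(1/s)}$, so that $\bar F(d/s)\le s$. In this proof, $C$ and $c$ denote positive constants depending only on $k$ and $\zeta$.

*Lower bound.* Suppose that $L_T(0)\le ks$ and $L_T(\infty)=\chi(\lambda)$. For large $\gamma$, apply Lemma 3.2 with $b=0$, $L=ks$ and $M=d$. Together with (3.1), it gives
$$F(\lambda+d)\ge p_T(d)\ge(1-s)F(\lambda_k).\tag{B.4}$$
Hence $\lambda\ge\lambda_k-d-O(s)$. Expanding $\chi$ at $\lambda_k$ proves the lower bound.

*Soft thresholding.* Write $\hat\tau_\lambda=W-S_\lambda(V)$, where $S_\lambda(x)=\operatorname{sign}(x)(|x|-\lambda)_+$. Away from its atom at zero, $S_\lambda(V)$ has density at most $1/(2v)$. Also $\int F(k;g/s)\,dg=2ks$. Therefore
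$$0\le\mathrm P_{\tau,0}(|\hat\tau_\lambda-\tau|\le ks)-F(\lambda/v)F(k)\le ks/v .$$
The infimum of the thresholds with $L_\lambda(0)\le ks$ is thus $\lambda_k+O(s)$. Lemma 2.1(a) gives the last statement of the theorem.

*Upper bound.* Fix $\epsilon\in(0,1)$ and let $\lambda=\lambda_k-(1-\epsilon)d$. Define
$$T=\begin{cases}W,&|V|\le\lambda_k,\\ X+\lambda\operatorname{sign}(V),&|V|>\lambda_k.\end{cases}$$
By independence and (3.4), $L_T(0)\le ks$. Let $L=\chi(\lambda)+\epsilon d$, so that $\bar F(L;\lambda)\le\zeta-c\epsilon d$ for large $\gamma$. By equivariance and symmetry, it suffices to check coverage at $\tau=0$ and $\mu\ge0$. Put
$$A=\{W\le L,\ |X-L|<\lambda\},\qquad B=\{W\le L+(1-\epsilon)d,\ \lambda<V\le\lambda_k\}.$$
We use three facts.

- If $V<-\lambda_k$, then $T=X-\lambda>W$. So $T<-L$ implies that $W<-L$ or $X+\lambda<-L$.
- If $V>\lambda_k$, then $T=X+\lambda<W$. So $T\le L$ on $A$, although $X+\lambda>L$ on $A$.
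- If $T>L$ and $X+\lambda\le L$, then $T=W$ and $V\le\lambda_k$. Since $W=X+V$, the event $B$ occurs.

Together these give
$$\mathrm P(|T|>L)\le\bar F(L;\lambda)+\bar\Phi(L/s)+\mathrm P(B)-\mathrm P(A).\tag{B.5}$$
Let $u=(\mu-L)/s$ and $u_0=(1-\epsilon/2)d/s$. By independence,
$$\mathrm P(B)\le Cd\,\Phi\{(1-\epsilon)d/s-u\}.$$
If $u>u_0$, this is at most $Cd\,\bar\Phi\{\epsilon d/(2s)\}=o(d)$. If $u\le u_0$, we use the conditional law $W\mid X=x\sim N(\mu+s^2x,s^2v^2)$ to get
$$\mathrm P(A)\ge c\,\bar\Phi\{(u_0+Cs)/v\}=s^{(1-\epsilon/2)^2+o(1)} .$$
For large $\gamma$ this exceeds $Cd$, and hence $\mathrm P(B)$.

Both bounds are uniform in $\mu$. So the right side of (B.5) is at most $\zeta-c\epsilon d+o(d)$, and $L_T(\infty)\le L$ for large $\gamma$. Expanding $\chi$ and letting $\epsilon\downarrow0$ completes the proof. ∎

### B.6 Proof of Theorem 4.1

Write $c=c_{\zeta/2}$ and $h=b_0/2$. As $r$ increases from $1$ to $\infty$, the quantity $(\lambda_{rc}+c_\zeta)/h$ decreases continuously from $\infty$ to $2$. So the root is unique and exceeds $2$.

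For $\zeta\le1/4$ we have $ch>1$ and $2c^2>1$. The bound $\bar F(c+y)\le\zeta e^{-cy}$ for $y\ge0$ then gives $F(c+h)F(3c)\ge1-2\zeta/e>1-\zeta$. Hence $\lambda_{3c}<c+h$, which implies $r<3$.

From now on, let $k=rc$ and $\lambda=\lambda_k$, so that $\lambda+c_\zeta=rh$.

*Lower bound.* The estimator $W$ shows that $L^*(0)\le sc$. Lemma A.2(b), with threshold $h-c_\zeta$ and $H=2h$, shows that $L^*(rh)\le h+o(1)$.

Suppose that $R_\gamma(T)\le r'$ along a sequence $\gamma\to\infty$, where $1<r'<r$. Then $L_T(0)\le r'cs$. As in (B.4),
$$p_T(d)\ge(1-s)F(\lambda_{r'c})\ge F(\lambda)$$
for large $\gamma$, because $\lambda_{r'c}>\lambda$. Lemma 3.1 now gives $L_T(rh)\ge rh-d$. Thus $R_\gamma(T)\ge r-o(1)$, a contradiction.

*Upper bound.* Lemma 2.1 and (3.3) give
$$L_\lambda(b)\le\min(b+ks,\ \kappa rh).$$
For any $T$, apply Lemma 3.1 with $M=L_T(b)$ and threshold $c$. This gives $2L_T(b)\ge\min(b,b_0)$. Combining it with the last statement of that lemma,
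$$L^*(b)\ge\max\{\min(b,c_\zeta),\ \min(b/2,h)\}.$$
So $L_\lambda(b)/L^*(b)$ is at most $2$ on $[ks,c_\zeta]$, at most $2+o(1)$ on $[c_\zeta,b_0]$, and at most $\kappa r$ on $[b_0,\infty]$.

It remains to treat $b\le ks$. Let $x=v^2b/s\in[0,k]$. Lemma 3.2 with $M\to\infty$ gives $F(L_T(b)/s;x)\ge1-\zeta-ks$ for every $T$. Hence
$$L^*(b)\ge s\{\chi(x)-o(1)\}$$
uniformly in $x$. By (2.1), the derivative of $x\mapsto F(r\chi(x);x)$ has the sign of
$$r\tanh\{x\chi(x)\}-\tanh\{rx\chi(x)\},$$
which is nonnegative because $\tanh$ is concave on $[0,\infty)$. Therefore $F(r\chi(x);x)\ge F(k)$.

For fixed $\epsilon>0$, compactness gives an $\eta>0$ with $F(r\chi(x)+\epsilon;x)\ge F(k)+\eta$ on $[0,k]$. By Lemma 2.1(c), the half-length $s\{r\chi(x)+\epsilon\}$ has coverage at least $F(\lambda-ks)\{F(k)+\eta\}$ for all $|\Delta|\le b$. This exceeds $1-\zeta$ for large $\gamma$. So the ratio is at most $r+o(1)$ on $[0,ks]$. ∎

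### B.7 Proof of Theorem 5.1

The pooled estimator has variance $1/\gamma$, and its bias ranges over $[-b,b]$. So $\hat\tau_\lambda$ has the same curve as under Assumption 2.1.

Now consider the submodel $\Delta_1=\dots=\Delta_K$. There the residuals $\hat\tau_j-\bar\tau$, $j\ge1$, are independent of $(\hat\tau_0,\bar\tau)$ and have a known law. Any $T$ therefore acts as a randomized estimator $T'$ under Assumption 2.1. We have $L_{T'}\le L_T$, with equality at $b=0$, and the two estimators have the same law at zero bias. Applying Theorems 3.1–3.3 to $T'$ proves the claim. ∎

## C Proofs of additional results

### C.1 Proof of Lemma 2.1

Take $\tau=0$.

(a) The case $\lambda=\infty$ is clear. For finite $\lambda$, assume by symmetry that $\mu\ge0$. Write $W=\mu+sZ$ and $V=\mu+Y$, with $Y\sim N(0,v^2)$ independent of $Z$. Then
$$\hat\tau_\lambda=sZ+\mu-S_\lambda(\mu+Y),$$
with $S_\lambda$ as in Appendix B.5. Since $x-\lambda\le S_\lambda(x)\le(x-\lambda)_+$, the term $\mu-S_\lambda(\mu+Y)$ lies between $\min(0,\lambda-Y)$ and $\lambda-Y$. Its absolute value is thus at most $|\lambda-Y|$, with equality once $\mu\ge\lambda-Y$. Conditioning on $Y$ gives
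$$\mathrm P(|\hat\tau_\lambda|\le L)\ge\mathrm P(|sZ+\lambda-Y|\le L)=F(L;\lambda),$$
with equality in the limit $\mu\to\infty$.

(b) The estimator is the projection of $W$ onto $[X-\lambda,X+\lambda]$. It lies in $[-L,L]$ whenever $|W|\le L$ and $|X|\le L+\lambda$.

(c) We have $\hat\tau_\lambda=W$ on $\{|V|\le\lambda\}$. This event is independent of $W$ and has probability at least $F(\lambda-|\mu|)$.

(d) Adding the bias $\Delta$ leaves $X$ unchanged and shifts $W$ by $\mu$. The median moves by at most $|\mu|\le b$. ∎

### C.2 Proof of Lemma 3.1

Let $L=L_T(b)$. There is nothing to prove unless $L+M<b$. In that case, take $\theta\in(L+M,b)$ and any $\tau$. Coverage gives $\mathrm P_{\tau+\theta,-\theta}(T-\tau>M)\ge\Phi(c_\zeta)$.

The laws $\mathrm P_{\tau+\theta,-\theta}$ and $\mathrm P_{\tau,0}$ differ only by a shift of $X$ by $\theta$. The Neyman–Pearson lemma therefore gives $\mathrm P_{\tau,0}(T-\tau>M)\ge\bar\Phi(\theta-c_\zeta)$. The same bound holds for the lower tail. Adding the two and optimizing over $\tau$,
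$$2\bar\Phi(\theta-c_\zeta)\le1-p_T(M)\le2\bar\Phi(\lambda).$$
So $\theta\ge\lambda+c_\zeta$, and letting $\theta\downarrow L+M$ proves the claim. The last statement is the case $M=\lambda=0$. ∎

### C.3 Proof of Lemma 3.2

We first record an inequality for normal probabilities. The intervals $[-L-\mu,L-\mu]$ and $[-L+\mu,L+\mu]$ have union $[-L-\mu,L+\mu]$ and intersection $[-L+\mu,L-\mu]$. So, for every real $g$,
$$F\Big(\frac Ls;\frac{\mu-g}s\Big)+F\Big(\frac Ls;\frac{-\mu-g}s\Big)=F\Big(\frac{L+\mu}s;\frac gs\Big)+F\Big(\frac{L-\mu}s;\frac gs\Big).\tag{C.1}$$
The density of $|Z+m|$ relative to that of $|Z|$ is $e^{-m^2/2}\cosh(mt)$, which is nondecreasing in $t\ge0$. Hence $F(x;m)\le F(x)F(y;m)/F(y)$ for $0\le x\le y$ with $y>0$. Apply this with $y=M/s$ to both terms on the right of (C.1), and then use (C.1) at $g=0$. We obtain
$$\frac12\sum_\pm F\Big(\frac Ls;\frac{\pm\mu-g}s\Big)\le F\Big(\frac Ls;\frac\mu s\Big)\,\frac{F(M/s;g/s)}{F(M/s)}.\tag{C.2}$$

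Next we average over $\tau$, as in the Hunt–Stein argument (Kiefer, 1957). Write $T=T(W,V)$, suppressing the randomization. Let $\tau=U$ be uniform on $[-N,N]$. Under the bias $\pm b$, we have $W=U\pm\mu+sZ$ and
$$T-\tau=\pm\mu+sZ-\{W-T(W,V)\}.$$
The laws of $(W,Z,V)$ and $(U,Z,V)$ differ in total variation by at most $(\mu+s)/(2N)$. Replacing $V$ by an independent $V_0\sim N(0,v^2)$ costs at most $\mu/(v\sqrt{2\pi})\le b$ more. Let $G=U-T(U,V_0)$, which is independent of $Z$. Coverage then gives, for both signs,
$$1-\zeta\le\mathrm E\,F\Big(\frac Ls;\frac{\pm\mu-G}s\Big)+b+O(1/N).$$
The same comparison at zero bias gives $\mathrm E\,F(M/s;G/s)\le p_T(M)+O(1/N)$. Average over the two signs, apply (C.2), and let $N\to\infty$. This proves the inequality.

For the last statement, take $b=0$, use $p_T\le1$, and let $M\to\infty$. ∎

### C.4 Proof of Lemma A.1

Take $M_0=1/8$ and let $L=L_T(b)\le M/2$. Since $L<c_\zeta$, Lemma 3.1 gives $\mu:=v^2b\le b\le L$. In particular $L+\mu\le M$. Lemma 3.2 gives $L\ge s$. Put $q=F(L/s;\mu/s)$. By Lemma 3.2 and the bound $\bar F(M/s)\le s/M\le M$,
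$$qF(\lambda_0)\ge(1-\zeta-b)F(M/s)\ge1-\zeta-2M .$$
Define $t\in(0,1)$ and $\epsilon>0$ by
$$t=e^{-\epsilon/2}=\frac{\log(1-\zeta)}{\log(1-\zeta-2M)} .$$
Then $\epsilon+M\le C_0M$ for a constant $C_0$ depending only on $\zeta$.

The normal hazard rate exceeds $1/2$ on $[0,\infty)$. So $\bar\Phi(x+y)\le t\,\bar\Phi(x)$ for $x\ge0$ and $y\ge\epsilon$. Since $L\ge\max(\mu,s)$, this gives
$$\bar F(\lambda_0+\epsilon)\le t\,\bar F(\lambda_0),\qquad \bar F\{(1+\epsilon)L/s;\mu/s\}\le t(1-q).$$
We also have $\lambda-\mu\ge\lambda_0+\epsilon$, and $1-tx\ge(1-x)^t$ on $[0,1]$. For every $|\Delta|\le b$, Lemma 2.1(c) therefore yields
$$\mathrm P_{\tau,\Delta}\{|\hat\tau_\lambda-\tau|\le(1+\epsilon)L\}\ge\{qF(\lambda_0)\}^t\ge(1-\zeta-2M)^t=1-\zeta .\qquad∎$$

### C.5 Proof of Lemma A.2

Take $\tau=0$ and fix $\epsilon>0$.

(a) Let $\Delta=b$ and $0\le L\le\min\{b,\chi(\lambda)\}-\epsilon$. If $W>L$ and $\hat\tau_\lambda\le L$, then $\hat\tau_\lambda=X+\lambda$. The coverage at $L$ is thus at most $\mathrm P(W\le b-\epsilon)+F(L;\lambda)$. The first term tends to zero. The second is zero if $\lambda=\infty$. Otherwise it is at most
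$$1-\zeta-\{\Phi(y)-\Phi(y-\epsilon)\},\qquad y=\chi(\lambda)-\lambda\in[c_\zeta,c_{\zeta/2}].$$
So the coverage is below $1-\zeta$ for large $\gamma$, uniformly in $\lambda$.

(b) Let $T=T_{\lambda,H}$ and $L=h+2\epsilon$. By symmetry, assume $0\le\mu\le b$. We work on the event $|W-\mu|\le\epsilon$, whose probability tends to one uniformly in $\mu$. We have
$$W-H\le T\le\max(W-H,\ X+\lambda).$$
Since $W-H\le h+\epsilon$, the event $T>L$ requires $X>c_\zeta+2\epsilon$.

If $H\le h$, then $T\ge-L$ always. The same is true if $H\le2h$ and $\mu>h+\epsilon$. In these cases the noncoverage is at most $\bar\Phi(c_\zeta+2\epsilon)+o(1)$.

In the remaining case, $\mu\le h+\epsilon$ and $h+\lambda\ge c_{\zeta/2}$. Then $|W|\le L$, and $T$ lies between $W$ and $\hat\tau_\lambda$. As in Lemma 2.1(b), $|T|\le L$ whenever $|X|\le L+\lambda$. The noncoverage is at most $\bar F(c_{\zeta/2}+2\epsilon)+o(1)$.

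Both bounds are eventually below $\zeta$, and $\epsilon$ is arbitrary. ∎
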